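# ON THE CONVERGENCE OF A NONMONOTONE TRUST REGION ALGORITHM WITH TRUNCATED BFGS STEPS

Claude

*Autonomous unpublished manuscript*

**Abstract**

For their nonmonotone trust region algorithm, Liu and Ma (J. Comput. Math. 32 (2014), pp. 476–490) suggest cutting the quasi-Newton step off at the boundary of the region. This step need not give the Cauchy decrease on which their analysis rests, and with general bounded positive definite matrices it can fail on a convex quadratic. We study it together with their sign-corrected BFGS update, for functions with a bounded level set and a locally Lipschitz gradient. If the matrices are bounded, then $\liminf\|g_k\|=0$, without convexity and without a bound on the inverses. For convex functions, the values converge to the minimum with no assumption on the matrices in each of three cases: the function is real analytic; there are two variables; or the method is monotone and the Hessian is locally Lipschitz. The proofs also cover backtracking line searches. In particular, when the Hessian is locally Lipschitz, Powell's theorem for BFGS on convex functions remains true with Armijo backtracking in place of the Wolfe conditions.

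*Mathematics subject classification:* 90C30, 90C53, 65K05.

*Key words:* Unconstrained optimization; Nonmonotone trust region method; BFGS update; Backtracking; Global convergence.

## 1. Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f$ has a continuous gradient $g$. We write $f_k=f(x_k)$ and $g_k=g(x_k)$, and use the Euclidean norm. A trust region method takes its trial step $d_k$ from the subproblem

$$\min\ \phi_k(d)=g_k^Td+\tfrac12d^TB_kd\quad\text{s.t.}\quad\|d\|\le\Delta_k. \tag{1.2}$$

Liu and Ma [1] judge this step by the ratio

$$\rho_k=\frac{D_k-f(x_k+d_k)}{-\phi_k(d_k)}, \tag{1.3}$$

where

$$D_0=f_0,\qquad D_{k+1}=\eta D_k+(1-\eta)f_{k+1}. \tag{1.4}$$

The reference value (1.4) is due to Gu and Mo [2] and simplifies the average of Zhang and Hager [3]. For bounded $B_k$, it is proved in [1] that $\liminf\|g_k\|=0$ if the steps give the Cauchy decrease

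$$-\phi_k(d_k)\ge\tau\|g_k\|\min\{\Delta_k,\|g_k\|/\|B_k\|\} \tag{1.5}$$

with a fixed $\tau>0$.

Two concrete choices accompany that theorem. For positive definite diagonal matrices, [1] proposes the truncated step

$$d_k=-\min\Big\{1,\frac{\Delta_k}{\|B_k^{-1}g_k\|}\Big\}B_k^{-1}g_k. \tag{1.6}$$

Its experiments use the BFGS update with $y_k$ multiplied by the sign of $y_k^Ts_k$, that is,

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{|y_k^Ts_k|},\qquad s_k=x_{k+1}-x_k,\quad y_k=g_{k+1}-g_k. \tag{1.7}$$

(The middle term has a plus sign in [1], which we read as a misprint.) Formula (1.6) makes sense for every positive definite matrix, and it costs one matrix-vector product if the inverse is stored. However, when truncation occurs, it solves (1.2) only if $g_k$ is an eigenvector of $B_k$, and it need not satisfy (1.5). We therefore ask whether the algorithm built from (1.6) and (1.7) converges.

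Trust region theory allows $\|B_k\|$ to grow linearly [4], but it requires (1.5). Line search theory does not answer the question either. Powell [5] proved that BFGS converges on convex $C^2$ functions with bounded level sets, provided the steps give sufficient decrease and satisfy the curvature condition

$$g_{k+1}^Ts_k\ge\sigma g_k^Ts_k,\qquad 0<\sigma<1. \tag{1.8}$$

This condition keeps $\det B_k$ from collapsing. It is retained in the extension to the Broyden class [6], in the trust region method of Gertz [7], and in the recent complexity analysis [8]. A truncated or backtracked step need not satisfy it. Werner [9] and Byrd and Nocedal [10] avoid (1.8) by assuming uniform convexity, and Li and Fukushima [11] avoid it by safeguarding the update. Some hypothesis on $f$ is needed, since BFGS can fail on smooth nonconvex functions [12, 13] and on nonsmooth convex ones [14]. We know of no earlier theorem for the unmodified update with backtracking that covers convex functions whose Hessians may be singular at nonstationary points.

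In this paper we assume a bounded level set and a locally Lipschitz gradient. We prove the following, both for the trust region algorithm and for its backtracking counterpart.

- If $\|B_k\|=O(\log k)$, where $k$ counts accepted steps, then $\liminf\|g_k\|=0$. The function may be nonconvex, and nothing is assumed about $B_k^{-1}$.
- If $f$ is convex, then $f_k\to\min f$ with no assumption on the matrices, provided that $f$ is real analytic, or $n=2$, or $\eta=0$ and $\nabla^2f$ is locally Lipschitz.

We keep Powell's trace estimate, but replace his determinant by $(g_k^TB_k^{-1}g_k)\det B_k$, which cannot decrease much in a step that meets little curvature. A second identity bounds the total variation of the search direction. In the convex case, this variation is too small for the iterates to keep avoiding the curvature that causes the rejections.

Section 2 states the algorithms. Sections 3 and 4 treat general and convex functions, respectively. Section 5 shows that bounded matrices alone do not suffice, and Section 6 concludes.

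## 2. Algorithms with Truncated BFGS Steps

The first algorithm is that of [1] with the choices (1.6) and (1.7). We also allow the monotone case $\eta=0$.

**Algorithm 2.1.** (*Trust region version*)

**Step 0** Fix $\eta\in[0,1)$, $\mu\in(0,1)$, $0<c_1<1<c_2$, $\Delta_0>0$, a point $x_0$ and a symmetric positive definite $B_0$. Put $D_0=f_0$ and $k=0$.

**Step 1** Stop if $g_k=0$.

**Step 2** Form $d_k$ by (1.6) and $\rho_k$ by (1.3).

**Step 3** If $\rho_k\ge\mu$, put $x_{k+1}=x_k+d_k$ and $\Delta_{k+1}=c_2\|d_k\|$. Otherwise put $x_{k+1}=x_k$ and $\Delta_{k+1}=c_1\|d_k\|$.

**Step 4** Form $D_{k+1}$ by (1.4). Form $B_{k+1}$ by (1.7) if $y_k^Ts_k\ne0$, and put $B_{k+1}=B_k$ otherwise. Increase $k$ and return to Step 1.

**Algorithm 2.2.** (*Backtracking version*) Replace Steps 2 and 3 by $x_{k+1}=x_k+d$, where $d$ is the first of the vectors $-c_1^iB_k^{-1}g_k$, $i=0,1,\dots$, for which $f(x_k+d)\le D_k+\mu g_k^Td$.

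All the matrices $B_k$ are positive definite. In both algorithms, a rejection leaves the point and the matrix unchanged and multiplies the trial step by $c_1$. We call an accepted step

- *full* if it equals $-B_k^{-1}g_k$;
- *blocked* if it follows a rejected trial at the same point;
- *expanding* if it is neither of these and is not the first accepted step.

An expanding step is exactly $c_2$ times as long as the previous accepted step. Algorithm 2.2 has no expanding steps.

## 3. Global Convergence

Throughout Sections 3 and 4, we consider a run of either algorithm that does not stop, under the following assumptions.

**Assumption 3.1.** *The set $\Omega_0=\{x: f(x)\le f_0\}$ is bounded.*

**Assumption 3.2.** *The gradient $g$ is locally Lipschitz on $\mathbb R^n$.*

Let $R$ be the diameter of $\Omega_0$, and let $\Omega$ be a closed ball containing all points within $R/c_1$ of $\Omega_0$. Put $G=\max_\Omega\|g\|$. Let $L\ge2G$ be a Lipschitz constant of $g$ on the set of points within distance one of $\Omega$. The letters $c$ and $C$ denote positive constants that may change from line to line but do not depend on iteration indices.

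**Lemma 3.1.** *Infinitely many steps are accepted. Discard the rejected iterations, number the others consecutively, and put $a_k=-g_k^Ts_k>0$. Then $x_k\in\Omega_0$, the sequence $\{f_k\}$ converges, and $\sum_ka_k<\infty$. If step $k$ is blocked, then $z_k=x_k+s_k/c_1$ satisfies*

$$f(z_k)-f_k-g_k^T(z_k-x_k)>(1-\mu)a_k/c_1, \tag{3.1}$$

*and consequently*

$$\|s_k\|^2\ge ca_k. \tag{3.2}$$

*Proof.* We use the original numbering in this proof. The step (1.6) satisfies $\frac12|g_k^Td_k|\le-\phi_k(d_k)\le|g_k^Td_k|$. Hence, in both algorithms, an accepted step gives $f_{k+1}\le D_k-\frac\mu2|g_k^Ts_k|$. A rejected step gives $f_{k+1}=f_k$. By induction, $f_{k+1}\le D_{k+1}\le D_k\le f_0$.

Thus $x_k\in\Omega_0$ and $\{D_k\}$ converges. Since

$$D_k-D_{k+1}=(1-\eta)(D_k-f_{k+1}),$$

the sequence $\{f_k\}$ has the same limit, and $\sum|g_k^Ts_k|<\infty$.

Because $D_k\ge f_k$, a rejected trial $d$ satisfies

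$$f(x_k+d)-f_k-g_k^Td>(1-\mu)|g_k^Td|.$$

This is impossible for short $d$ in a fixed descent direction, so every sequence of consecutive rejections is finite. The choice $d=s_k/c_1$ gives (3.1). The left side of (3.1) is at most $L\|s_k\|^2/(2c_1^2)$, which gives (3.2). □

From now until the end of Section 4, indices count accepted steps only. With $H_k=B_k^{-1}$, define

$$p_k=g_k^TH_kg_k,\qquad \beta_k=-\frac{H_kg_k}{p_k},\qquad N_k=H_k-p_k\beta_k\beta_k^T,$$

$$Q_k=p_k\det B_k,\qquad q_k=\frac{Q_{k+1}}{Q_k},\qquad \gamma_k=y_k^T\beta_k.$$

Then $g_k^T\beta_k=-1$, $s_k=a_k\beta_k$ and $y_k^Ts_k=\gamma_ka_k$. In this notation, (1.8) would read $\gamma_k\ge1-\sigma$.

The matrix $N_k$ is a projected inverse of the kind used by Goldfarb [15] for linear constraints. It is positive semidefinite, and $N_kg_k=0$. From $\|H_kg_k\|^2\le\|H_k\|p_k$ and $\|H_k\|\det B_k\le\|B_k\|^{n-1}$, we obtain the last two of the bounds

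$$p_k\ge\frac{\|g_k\|^2}{\|B_k\|},\qquad \|\beta_k\|^2\le\frac{\|B_k\|^{n-1}}{Q_k},\qquad Q_k\le G^2\|B_k\|^{n-1}. \tag{3.3}$$

The next lemma holds for arbitrary positive step lengths.

**Lemma 3.2.** *If $y_k^Ts_k\ne0$, then*

$$q_k=\frac{|\gamma_k|\,p_{k+1}}{a_k}\ge(1-\gamma_k)^2 \tag{3.4}$$

*and*

$$N_{k+1}+p_{k+1}(\beta_{k+1}-\beta_k)(\beta_{k+1}-\beta_k)^T=N_k+|y_k^Ts_k|\,\beta_k\beta_k^T. \tag{3.5}$$

*For every $k$,*

$$q_k\ge(1+2a_k/p_{k+1})^{-1}. \tag{3.6}$$

*Proof.* We drop the index $k$ and write $+$ for $k+1$. Suppose $\gamma\ne0$, and put $V=I-\beta y^T/\gamma$, so that $V\beta=0$. The usual inverse and determinant formulas for BFGS [16], applied to $\operatorname{sign}(\gamma)y$, give

$$H_+=VHV^T+\frac{ss^T}{|y^Ts|}=VNV^T+\frac a{|\gamma|}\beta\beta^T,\qquad \frac{\det B_+}{\det B}=\frac{|y^Ts|}{s^TBs}=\frac{|\gamma|p}{a}. \tag{3.7}$$

The second formula yields $q=|\gamma|p_+/a$. Since $g_+^T\beta=\gamma-1$, the first yields $p_+\ge a(1-\gamma)^2/|\gamma|$. This proves (3.4). It follows that

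$$q\ge1-2|\gamma|=1-2qa/p_+,$$

which is (3.6).

To prove (3.5), put $P=I+\beta g_+^T$ and compute $PH_+P^T$ in two ways. We have $PN_+=N_+$ and $P\beta_+=\beta_+-\beta$. So the decomposition $H_+=N_++p_+\beta_+\beta_+^T$ gives the left side of (3.5). We also have $P\beta=\gamma\beta$ and $PVN=(I+\beta g^T)N=N$. So (3.7) gives the right side.

Finally, if $\gamma=0$, then $B_+=B$ and $y^THg=0$. Hence $q=1+y^THy/p\ge1$, and (3.6) holds again. □

**Theorem 3.1.** *Let Assumptions 3.1 and 3.2 hold, and suppose that $\|B_k\|\le C\log(k+2)$, where $k$ counts accepted steps. Then Algorithms 2.1 and 2.2 either stop at a stationary point or satisfy*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

*Proof.* Otherwise there is an $\epsilon>0$ such that

$$\|g_k\|\ge\epsilon\quad\text{for all }k. \tag{3.8}$$

By (3.6), (3.3) and $\sum a_j<\infty$,

$$\log\frac{Q_0}{Q_k}\le\sum_{j<k}\frac{2a_j}{p_{j+1}}\le C\sum_{j<k}a_j\log(j+3)=o(\log k).$$

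Thus (3.3) gives $\|\beta_k\|\le C(k+1)^{1/2}$.

A blocked step has $\|s_k\|\ge c/\|\beta_k\|$ by (3.2). A full step has $\|s_k\|\ge\epsilon/\|B_k\|$. An expanding step is longer than its predecessor. By induction, $\|s_k\|\ge c(k+1)^{-1/2}$ for all $k$. Therefore

$$a_k=\|s_k\|/\|\beta_k\|\ge c/(k+1),$$

contrary to Lemma 3.1. □

## 4. Global Convergence for Convex Functions

We now drop the hypothesis on the matrices.

**Assumption 4.1.** *The function $f$ is convex.*

**Assumption 4.2.** *At least one of the following holds.*

(A) *The Hessian of $f$ exists and is locally Lipschitz, and $f_{k+1}-f_k\le\Theta a_k$ for some constant $\Theta\ge0$ and all $k$. (The inequality is automatic if $\eta=0$.)*

(B) *$n=2$.*

(C) *The function $f$ is real analytic on $\mathbb R^n$.*

Convexity gives the standard inequality

$$\|g(x)-g(z)\|^2\le L\,(g(x)-g(z))^T(x-z),\qquad x,z\in\Omega. \tag{4.1}$$

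Its usual proof applies here, because it uses only points within $\|g(x)-g(z)\|/L\le1$ of $\Omega$. Thus $\gamma_k\ge0$. If $\gamma_k=0$, then $y_k=0$, and step $k$ changes none of $g,B,p,\beta,N,Q$.

**In Lemmas 4.1–4.5 we suppose that Assumptions 3.1, 3.2 and 4.1 hold and, for a contradiction, that (3.8) holds.** We examine the first $K$ steps for large $K$. Constants may depend on $\epsilon$ but not on $K$. Put $U=\{j<K:\gamma_j>0\}$ and $\log^+t=\max\{0,\log t\}$. For each fixed $\kappa>0$,

$$\#\{j<K:a_j\ge\kappa/K\}=o(K), \tag{4.2}$$

since this number is at most $i+(K/\kappa)\sum_{j\ge i}a_j$ for every $i$.

**Lemma 4.1.** *We have $\|B_j\|\le CK$ and $p_j\ge c/K$ for $j\le K$. Moreover,*

$$\sum_{j\in U}\Big(\frac1{p_j}+\frac1{p_{j+1}}\Big)\le CK, \tag{4.3}$$

$$\sum_{j<K}\big(\log^+q_j+\min\{1,\gamma_j\}\big)\le C\sqrt K. \tag{4.4}$$

*Proof.* As in [5], for $j\in U$ we obtain from (1.7) and (4.1) that

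$$\operatorname{tr}B_{j+1}\le\operatorname{tr}B_j-\|g_j\|^2/p_j+L.$$

This bounds $\|B_j\|$ and $\sum_U1/p_j$, and (3.3) then bounds $p_j$. For each $j\in U$ but the last, $p_{j+1}=p_{j'}$, where $j'$ is the next element of $U$. Hence (4.3) holds.

Put $e_j=2a_j/p_{j+1}$. The Cauchy–Schwarz inequality gives $\sum_U\sqrt{e_j}\le C\sqrt K$. By (3.6),

$$\log q_j\ge-\log(1+e_j)\ge-\sqrt{e_j}.$$

By (3.3), $\sum_U\log q_j=\log(Q_K/Q_0)\le C\log K$. Therefore $\sum_U\log^+q_j\le C\sqrt K$.

In particular, only $O(\sqrt K)$ indices have $q_j>2$. For the other $j\in U$, (3.4) gives $\gamma_j\le e_j$, so that $\min\{1,\gamma_j\}\le\sqrt{e_j}$. This proves (4.4). □

Divide the first $K$ steps into *chains*. A chain consists of a step that is not expanding, called its *head*, and the expanding steps that immediately follow it. No step is longer than $R$, and $\|s_j\|\ge a_j/G$. Hence the number of steps in a chain with head $j$ is at most

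$$1+\frac{\log(RG/a_j)}{\log c_2}. \tag{4.5}$$

**Lemma 4.2.** *The chains whose heads are not blocked contain $o(K)$ steps in total.*

*Proof.* The chain with head $0$ has bounded length. Every other head in question is full, so $a_j=p_j\ge c/K$. By (4.2), there are $o(K)$ such heads.

If $\gamma_j=0$, the next trial is the same full step. Step $j+1$ is then full or blocked, and the chain has length one.

The number of full steps in $U$ is at most $\sum_U\sqrt{a_j/p_j}\le C\sqrt K$. By (4.5), each of their chains has length $O(\log K)$. □

We measure the variation of the direction by

$$\delta_j=\|\beta_{j+1}-\beta_j\|,\qquad \Lambda=\|\beta_0\|+\sum_{j<K}\delta_j.$$

Note that $\|\beta_j\|\le\Lambda$ for $j\le K$.

**Lemma 4.3.** *In cases (A) and (B), $\Lambda\le CK^{3/2}$.*

*Proof.* (A) Taking traces in (3.5) and summing, we get

$$\sum_{j\in U}p_{j+1}\delta_j^2\le\operatorname{tr}N_0+\sum_{j<K}\gamma_j\,\beta_j^Ts_j. \tag{4.6}$$

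Each $\beta_j^Ts_j$ is positive. We sum by parts, as in the classical bound for the length of a confined curve in terms of its total curvature [17]:

$$\sum_{j<K}\beta_j^Ts_j=\beta_K^T(x_K-x_0)-\sum_{j<K}(\beta_{j+1}-\beta_j)^T(x_{j+1}-x_0)\le2R\Lambda. \tag{4.7}$$

Next we bound $\gamma_j$ by an interpolation argument of Landau–Kolmogorov type. The function

$$\psi(t)=f(x_j+ts_j)-f_j+ta_j \tag{4.8}$$

is convex, with $\psi(0)=\psi'(0)=0$ and $\psi'(1)=\gamma_ja_j$. On $[0,1]$ it lies between $0$ and $(1+\Theta)a_j$, and $\psi''$ has Lipschitz constant $C\|s_j\|^3$. For $0<h\le\frac12$, Taylor's formula gives

$$\psi'(1)\le\frac{3\psi(1)-4\psi(1-h)+\psi(1-2h)}{2h}+Ch^2\|s_j\|^3\le\frac Ch\big(a_j+h^3\|s_j\|^3\big).$$

Choose $h=\frac12\min\{1,a_j^{1/3}/\|s_j\|\}$. Since $\|s_j\|\le R$ and $\Lambda\ge\|\beta_0\|$, we find

$$\gamma_j\le C\max\{1,\|s_j\|^{2/3}\|\beta_j\|^{1/3}\}\le C\Lambda^{1/3}.$$

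By (4.7), the right side of (4.6) is thus at most $C\Lambda^{4/3}$. The Cauchy–Schwarz inequality and (4.3) now give $\Lambda^2\le CK\Lambda^{4/3}$, which is the claim.

(B) For $n=2$, the Cayley–Hamilton theorem gives

$$\nu_j:=\operatorname{tr}N_j=\frac{g_j^T\big((\operatorname{tr}H_j)H_j-H_j^2\big)g_j}{p_j}=\frac{\|g_j\|^2}{Q_j}.$$

Let $U_1=\{j\in U:q_j\le2G^2/\epsilon^2\}$. For $j<K$ outside $U_1$, we have $\nu_{j+1}\le\nu_j$. For $j\in U_1$, (3.4) and (3.5) give

$$\nu_{j+1}+p_{j+1}\delta_j^2=\nu_j+\frac{q_j\|s_j\|^2}{p_{j+1}}\le\nu_j+\frac C{p_{j+1}}.$$

Summing and using (4.3), we obtain $\nu_j\le CK$ for $j\le K$, and $\sum_{U_1}p_{j+1}\delta_j^2\le CK$. Hence $\sum_{U_1}\delta_j\le CK$.

By (3.3), $\|\beta_j\|^2\le\|B_j\|\nu_j/\epsilon^2\le CK^2$. By (4.4), the set $U\setminus U_1$ has $O(\sqrt K)$ elements. Each of them contributes $O(K)$ to $\Lambda$. □

For a blocked step $j$, define

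$$I_j=\{m\ge j:\ a_j+\dots+a_{m-1}<2a_j/c_1\}.$$

This is an interval of integers that begins with $j$ and may be infinite. If it is finite and the direction stayed fixed, its steps would carry the iterates through the rejected point $z_j$. The next lemma says that they must either meet curvature or turn.

**Lemma 4.4.** *If step $j$ is blocked and $I_j$ is finite, then*

$$\sum_{m\in I_j}\big(\min\{1,\gamma_m\}+\sqrt{a_j}\,\delta_m\big)\ge c. \tag{4.9}$$

*Proof.* Put $A=2a_j/c_1$, $l=\max I_j$, $\Gamma=\sum_{I_j}\gamma_m$ and $\delta=\sum_{I_j}\delta_m$. Let $a_m'=a_m$ for $j\le m<l$, and choose $a_l'\in(0,a_l]$ so that $\sum_{I_j}a_m'=A$. The point

$$\hat x=x_j+\sum_{m\in I_j}a_m'\beta_m$$

lies on the segment from $x_l$ to $x_{l+1}$.

Let $y_m'=y_m$ for $m<l$, and $y_l'=g(\hat x)-g_l$. By convexity and (4.1),

$$0\le\beta_m^Ty_m'\le\gamma_m,\qquad \|y_m'\|^2\le La_m'\gamma_m.$$

Since $\|\beta_m-\beta_j\|\le\delta$ on $I_j$, it follows that

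$$\beta_j^T(g(\hat x)-g_j)=\sum_{m\in I_j}\beta_j^Ty_m'\le\Gamma+\delta\sqrt{LA\Gamma}. \tag{4.10}$$

We also have $\hat x-z_j=\frac A2\beta_j+e$ with $\|e\|\le A\delta$. For $v=g(z_j)-g(\hat x)$, inequality (4.1) therefore gives

$$\frac A2\,\beta_j^Tv\le A\delta\|v\|-\frac{\|v\|^2}L\le\frac{LA^2\delta^2}4. \tag{4.11}$$

On the other hand, (3.1) and convexity give $\beta_j^T(g(z_j)-g_j)\ge1-\mu$. Combining this with (4.10) and (4.11), we obtain

$$1-\mu\le\Gamma+\delta\sqrt{LA\Gamma}+\tfrac12LA\delta^2\le\tfrac32\Gamma+LA\delta^2.$$

So $\Gamma\ge c$ or $\sqrt{a_j}\,\delta\ge c$, and either alternative implies (4.9). □

**Lemma 4.5.** *Suppose that $\Lambda\le CK^{3/2}$. For $0<\lambda\le1$, let $J(\lambda)$ be the set of blocked steps $j<K$ with $a_j\le\lambda$. Then, with a constant independent of $\lambda$,*

$$\sum_{j\in J(\lambda)}\Big(1+\log\frac\lambda{a_j}\Big)\le C\big(\sqrt\lambda\,\Lambda+\sqrt K\log^2K\big). \tag{4.12}$$

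*Proof.* By (3.2), every blocked $j<K$ satisfies

$$a_j\ge c\|\beta_j\|^{-2}\ge cK^{-3}. \tag{4.13}$$

Fix $m\le K$, and let $J_m=\{j\in J(\lambda):m\in I_j\}$. For $j\in J_m$ with $j<m$, the sum $S_j=a_j+\dots+a_{m-1}$ lies in $[a_j,2a_j/c_1)$. Hence

$$S_{j'}\le S_j-a_j\le(1-c_1/2)S_j\qquad\text{for }j<j'<m.$$

Thus $S_j$ decreases geometrically along $J_m\setminus\{m\}$, while it stays between $cK^{-3}$ and $2\lambda/c_1$. It follows that

$$\#J_m\le C\log K,\qquad \sum_{j\in J_m}\sqrt{a_j}\le C\sqrt\lambda.$$

For $j\in J(\lambda)\setminus J_K$, we have $I_j\subset\{0,\dots,K-1\}$. Sum (4.9) over these $j$, exchange the order of summation, and apply (4.4). The result is

$$\#J(\lambda)\le C\big(\sqrt\lambda\,\Lambda+\sqrt K\log K\big).$$

The left side of (4.12) is at most $C\sum_{i\ge0}\#J(2^{-i}\lambda)$. By (4.13), only $O(\log K)$ terms of this sum are nonzero. Applying the last estimate to each of them proves the lemma. □

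**Theorem 4.1.** *Let Assumptions 3.1, 3.2, 4.1 and 4.2 hold. Then Algorithms 2.1 and 2.2 either stop at a minimizer or satisfy $f_k\to\min f$. In the latter case, every cluster point of $\{x_k\}$ is a minimizer.*

*Proof.* It suffices to refute (3.8). Indeed, some cluster point is then stationary and hence a minimizer, and $\{f_k\}$ converges by Lemma 3.1. So suppose that (3.8) holds.

*Cases (A) and (B).* Fix $\kappa\in(0,1)$ and put $\lambda=\kappa/K$. The constants $c$ and $C$ below do not depend on $\kappa$. By (4.2) and Lemma 4.2, all but $o(K)$ of the first $K$ steps satisfy $a_i\le\lambda$ and lie in chains with blocked heads.

Consider a chain with blocked head $j$ that contains such a step, and let $i$ be the last one. Put $w_m=\max\{\|\beta_m\|,\lambda^{-1/2}\}$. Then

$$\|s_i\|\le\lambda w_i,\qquad \|s_j\|\ge c\min\{a_j,\lambda\}\,w_j.$$

The second inequality follows from $\|s_j\|=a_j\|\beta_j\|$ if $w_j=\|\beta_j\|$, and from (3.2) otherwise. Moreover, $\|s_i\|=c_2^{\,i-j}\|s_j\|$ and $|\log w_{m+1}-\log w_m|\le\sqrt\lambda\,\delta_m$. Therefore

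$$i-j+1\le C\Big(1+\log^+\frac\lambda{a_j}+\sqrt\lambda\sum_{m=j}^{i-1}\delta_m\Big).$$

We sum this over the chains, which are disjoint. By (4.2), there are $o(K)$ heads with $a_j>\lambda$. Lemmas 4.3 and 4.5 apply to the other heads. We obtain

$$K\le o(K)+C\big(\sqrt\lambda\,\Lambda+\sqrt K\log^2K\big)\le o(K)+C\sqrt\kappa\,K.$$

Choosing $\kappa$ with $C\sqrt\kappa<1$ and letting $K\to\infty$ gives a contradiction.

*Case (C).* If $f$ were affine on a segment, it would be affine on a whole line. This is impossible, because all level sets of a convex function are bounded when one nonempty level set is. Hence $f$ is strictly convex, and the analytic function $(g(x)-g(z))^T(x-z)$ vanishes only for $x=z$.

Łojasiewicz's inequality [18] states that, on a compact set, the modulus of a real analytic function is at least a positive multiple of a power of the distance to its zero set. So there is an integer $r\ge2$ such that

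$$y_j^Ts_j\ge c\|s_j\|^r\quad\text{for all }j.$$

Let step $j$ be blocked, and take $\psi$ from (4.8). On $[0,1]$ we have $0\le\psi\le\psi'(1)=y_j^Ts_j$. On $[0,1/c_1]$, the function $\psi$ differs by at most $C\|s_j\|^r$ from its Taylor polynomial of degree $r-1$ at $0$. All norms on the polynomials of degree less than $r$ are equivalent, so

$$\psi(1/c_1)\le C\big(y_j^Ts_j+\|s_j\|^r\big)\le C\gamma_ja_j.$$

Comparison with (3.1) gives $\gamma_j\ge c$. By (4.4), only $O(\sqrt K)$ of the first $K$ steps are blocked.

For each of these steps, (3.4) and Lemma 4.1 give

$$\frac1{a_j}=\frac{q_j}{\gamma_jp_{j+1}}\le CKq_j.$$

By (4.4) and (4.5), their chains contain $O(\sqrt K\log K)$ steps in total. Together with Lemma 4.2, this gives $K=o(K)$, a contradiction. □

For convex $f$, formula (1.7) is the ordinary BFGS update. Algorithm 2.2 with $\eta=0$ therefore gives the following form of Powell's theorem.

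**Corollary 4.1.** *Let $f$ be convex with a locally Lipschitz Hessian, and let $\Omega_0$ be bounded. Apply the BFGS method with Armijo backtracking from the unit step, skipping the update only when $y_k=0$. For every symmetric positive definite $B_0$, the method either stops at a minimizer or satisfies $f_k\to\min f$.*

**Remark 4.1.** When $\eta>0$, the inequality in (A) can be enforced. Fix any $\Theta\ge0$, and also reject each trial $d$ with $f(x_k+d)-f_k>\Theta|g_k^Td|$. Such rejections still give (3.1), so the proofs are unchanged.

## 5. An Example

Theorem 3.1 depends on the update. It is false for general bounded positive definite matrices, even diagonal ones.

**Example 5.1.** Let $f(u,v)=\frac12(u^2+v^2)$ and $x_0=(1,1)^T$. Run Algorithm 2.1 with any admissible parameters, but take $B_k=\operatorname{diag}(b_k,1)$ with $b_k\in(0,1]$. Here $k$ counts all iterations.

Suppose that $u_k\ne0$ and $v_k>0$. For all small $b_k$, the step (1.6) is

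$$d_k=-\frac{\Delta_k}{\sqrt{u_k^2+b_k^2v_k^2}}\,(u_k,\ b_kv_k)^T.$$

Its second component tends to zero with $b_k$, and its first component is strictly monotone in $b_k$. We may therefore choose $b_k$ so that the second component has modulus at most $2^{-k-2}$ and the first differs from $-u_k$.

Whichever steps are accepted, induction gives $u_k\ne0$ and $v_k\ge\frac12$. Thus $\|g_k\|\ge\frac12$ for all $k$, although $\|B_k\|=1$. This does not contradict the theorem of [1], because these steps do not satisfy (1.5) with any fixed $\tau$.

## 6. Conclusions

The truncated step of Liu and Ma guarantees neither a Cauchy decrease nor a curvature condition. Under Assumptions 3.1 and 3.2, their sign-corrected BFGS update compensates for this in two settings. For general functions, logarithmic growth of $\|B_k\|$ suffices. For convex functions satisfying Assumption 4.2, no hypothesis on the matrices is needed. Both results rest on Lemma 3.2 and hold equally for backtracking line searches.

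We have not settled the convex case for $n\ge3$ outside (A) and (C). This leaves open functions whose gradient is merely Lipschitz, and smooth nonanalytic functions when $\eta>0$ and the test of Remark 4.1 is not used.
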